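# The Optimal Constants in the Steiner-Lehmus Theorem for Constructive Absolute Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Kellison derived the Steiner-Lehmus theorem from constructive axioms that omit the parallel postulate. Its conclusion is negative, and gives no bound on how much two bisectors differ when two sides differ. In this paper, we find exactly which linear bounds the axioms support. Let $\sigma\ge0$ be the difference of two sides and $\delta$ the corresponding difference of bisectors. For a positive rational $\lambda$, the axioms prove that $\delta\ge\lambda\sigma$ in every triangle if $\lambda<\kappa=0.856762\ldots$, and refute this if $\lambda>\kappa$. They prove that $\delta\le\lambda\sigma$ in every triangle if $\lambda\ge2$, and refute this otherwise. The axioms also prove that three bisectors determine a triangle, with a Lipschitz constant that we do not claim is optimal. Derivability is established by a classical argument about models and has not been machine-checked.

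## 1 Introduction

Let $ay$ and $cx$ be internal angle bisectors of a triangle $abc$, and put
$$\sigma=|ab|-|cb|,\qquad \delta=|ay|-|cx|.$$
The Steiner-Lehmus theorem says that $\delta=0$ implies $\sigma=0$. It holds in hyperbolic geometry [5], in Hilbert's absolute planes, and in weaker geometries still [10]. Pambuccian showed that it has a direct proof in classical logic [9], and Kellison gave a machine-checked proof from constructive axioms [4].

In Kellison's system, congruence is the negation of apartness. Her theorem therefore says that if the bisectors are not apart in length, neither are the sides. A stronger theorem would turn a gap between the sides into a gap between the bisectors. Classically, $\delta$ and $\sigma$ have the same sign (see [3] for a recent Euclidean treatment), but this says nothing about their ratio.

In this paper, we determine how far the theorem can be strengthened by bounding that ratio. Define
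$$R(\beta)=\frac{(\beta^2+\beta+2)\sqrt{\beta+2}}{2(\beta+1)^2},\qquad \kappa=\min_{0<\beta<2}R(\beta)=0.856762\ldots$$
The optimal constants are $\kappa$ from below and $2$ from above. For example, Kellison's axioms prove $6\delta\ge5\sigma$ whenever $\sigma\ge0$, while the Euclidean triangle with sides $27,29,36$ violates $7\delta\ge6\sigma$. Every model of the axioms contains a counterexample to each better rational constant, so no consistent extension of the axioms improves either bound.

We also prove a version for two triangles. It extends to absolute geometry the uniqueness part of the Euclidean theorem of Mironescu and Panaitopol [7] on triangles with prescribed bisectors.

Two of our methods are borrowed. Beeson [1] uses double negation to import classical theorems into constructive geometry. Pambuccian [8] uses Pejas's classification of Hilbert planes to study an inequality in absolute geometry. Our Euclidean estimate, Lemma 5.1, is a calculation with the classical bisector formula and may have appeared in the problem literature. The main step is to show that its constant survives in hyperbolic triangles of every size and in all Hilbert planes. We know of no earlier bound of this kind in either setting.

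Sections 2 and 3 give the logic and the axioms. The main theorems are in Section 4. They rely on the estimates of Section 5 and on the description of models in Section 6.

## 2 Stability and Classical Proof

Let $\mathsf K$ be the intuitionistic first-order theory whose axioms are listed in Section 3. A formula $\chi$ is *stable* if $\neg\neg\chi\Rightarrow\chi$ is provable. Conjunctions of negations are stable.

**Lemma 2.1.** *Let $\psi$ contain no universal quantifier, and suppose its universal closure holds in every classical model of $\mathsf K$. Then $\mathsf K$ proves $\neg\neg\psi$. If $\psi$ is an implication with a stable conclusion, then $\mathsf K$ proves $\psi$.*

*Proof.* By completeness, $\psi$ has a classical derivation. Kuroda's translation [6] inserts $\neg\neg$ before a formula and after each universal quantifier, and turns classical derivations into intuitionistic ones. Each axiom is the universal closure of a formula without universal quantifiers, so it implies its own translation. This gives $\neg\neg\psi$. Finally, $\neg\neg(\varphi\Rightarrow\chi)$ implies $\varphi\Rightarrow\neg\neg\chi$. ∎

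## 3 Geometric Relations and Axioms

### 3.1 Atomic and Defined Relations

We recall the system of [4]. Its atomic relations are $ab>cd$ and $\mathrm{Left}(a,bc)$. Put
$$a\#b:=ab>aa,\qquad ab\#cd:=ab>cd\lor cd>ab,\qquad a\#bc:=\mathrm{Left}(a,bc)\lor\mathrm{Left}(a,cb).$$
Their negations are written $a\equiv b$, $ab\cong cd$ and $\mathrm{Col}(abc)$. Further,
$$ab\ge cd:=\neg\, cd>ab,\qquad B(abc):=\mathrm{Col}(abc)\land ac\ge ab\land ac\ge bc,$$
and $SB(abc):=B(abc)\land a\#b\land b\#c$. Angle congruence $\cong_a$ is the existential statement that the arms of the two angles are non-null and can be extended to form triangles with congruent corresponding sides.

### 3.2 Axioms

We number the two groups in the order of [4]. Free variables are universally quantified.

- **U1.** $bc\ge aa$.
- **U2.** $ab>cd\Rightarrow ab\ge cd$.
- **U3.** $ba>ac\Rightarrow b\#c$.
- **U4.** $ab>cd\land cd\ge ef\Rightarrow ab>ef$.
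- **U5.** $ab\ge cd\land cd>ef\Rightarrow ab>ef$.
- **U6.** $B(abc)\land b\#c\Rightarrow ac>ab$.
- **U7.** $\mathrm{Left}(a,bc)\Rightarrow\mathrm{Left}(b,ca)$.
- **U8.** $\mathrm{Left}(a,bc)\Rightarrow b\#c$.
- **U9.** $B(abd)\land B(bcd)\Rightarrow B(abc)$.
- **U10, U11.** Tarski's five-segment and upper dimension axioms, stated with $\#$ and $\mathrm{Col}$.
- **U12.** $\mathrm{Left}(x,ab)\land\mathrm{Left}(y,ab)\land B(xzy)\Rightarrow\mathrm{Left}(z,ab)$.
- **U13.** $a\#bc\land y\#b\land\mathrm{Col}(yab)\Rightarrow y\#bc$.
- **C1.** $a\#b\Rightarrow a\#c\lor b\#c$.
- **C2.** $\mathrm{Left}(u,ab)\land\mathrm{Left}(v,ba)\Rightarrow\exists x.\ \mathrm{Col}(abx)\land B(uxv)$.
- **C3.** $\exists a,b.\ a\#b$.
- **C4.** $a\#b\land B(cbd)\Rightarrow\exists u.\ cu\cong cd\land B(abu)\land(b\#d\Rightarrow b\#u)$.
- **C5.** Two circles with centers $a\#c$, each having a point strictly inside the other, meet to the left of $ac$.

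We use one theorem from [4], *geo-extend-exists*:
$$q\#a\Rightarrow\exists x.\ B(qax)\land ax\cong bc.\tag{Ext}$$

### 3.3 Sums of Segments and Bisectors

**Definition 3.1 (Comparison of sums).** For segments $s_h$ and $t_h$, the formula $s_1+\dots+s_i>t_1+\dots+t_j$ asserts that there are points $u_0,\dots,u_i$ and $v_0,\dots,v_j$ with
$$B(u_0u_{h-1}u_h),\quad u_{h-1}u_h\cong s_h,\quad B(v_0v_{h-1}v_h),\quad v_{h-1}v_h\cong t_h$$
for all relevant $h$, and $u_0u_i>v_0v_j$. For sums $S$ and $T$, put $S\ge T:=\neg\,T>S$. This relation is stable. We write $n\cdot s$ for a sum of $n$ copies of $s$.

**Definition 3.2 (Bisector inequalities).** Let
$$\mathrm{Bis}:=a\#bc\land SB(axb)\land SB(cyb)\land xay\cong_a cay\land ycx\cong_a acx.$$
For a positive rational $\lambda=m/n$, define
$$\begin{aligned}
\mathrm{Low}(\lambda)&:=\forall a,b,c,x,y.\ \ \mathrm{Bis}\land ab\ge cb\Rightarrow n\cdot ay+m\cdot cb\ \ge\ n\cdot cx+m\cdot ab,\\
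\mathrm{Up}(\lambda)&:=\forall a,b,c,x,y.\ \ \mathrm{Bis}\land ab\ge cb\Rightarrow n\cdot cx+m\cdot ab\ \ge\ n\cdot ay+m\cdot cb.
\end{aligned}$$

These sentences express $\delta\ge\lambda\sigma$ and $\delta\le\lambda\sigma$ for $\sigma\ge0$. Kellison's theorem is $\mathrm{Bis}\land ay\cong cx\Rightarrow ab\cong cb$.

## 4 The Optimal Steiner-Lehmus Theorem

A *real geometry* will mean the real Euclidean plane, the real hyperbolic plane of curvature $-1$, or a cap of radius less than $\pi/4$ on the unit sphere. Caps are needed because the axioms allow non-Archimedean planes in which angle sums exceed two right angles.

**Theorem 4.1.** *Let $\lambda$ be a positive rational.*

1. *If $\lambda<\kappa$, then $\mathsf K$ proves $\mathrm{Low}(\lambda)$. Otherwise $\mathsf K$ proves $\neg\mathrm{Low}(\lambda)$.*
2. *If $\lambda\ge2$, then $\mathsf K$ proves $\mathrm{Up}(\lambda)$. Otherwise $\mathsf K$ proves $\neg\mathrm{Up}(\lambda)$.*

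*The inequalities that are provable hold in every Hilbert plane.*

*Proof.* Let $\lambda<\kappa$, and suppose $\mathrm{Low}(\lambda)$ fails in a Hilbert plane. By Lemma 6.2, there is a triangle with $\sigma\ge0$ and $\delta<\lambda\sigma$ in the Euclidean plane, in the hyperbolic plane, or in every cap. If $\sigma=0$ then $\delta=0$ by symmetry, so $\sigma>0$. This contradicts Theorem 5.2, where we choose the cap small enough that $\kappa-3\varepsilon^2>\lambda$.

Thus $\mathrm{Low}(\lambda)$ holds in all Hilbert planes. By Lemma 6.1 it holds in all classical models of $\mathsf K$. Its conclusion is stable, so Lemma 2.1 shows that it is provable. The same argument applies to $\mathrm{Up}(\lambda)$ for $\lambda\ge2$.

Since $\kappa$ is irrational (Lemma 5.1), the remaining case of (1) is $\lambda>\kappa$. By Lemma 5.1, continuity and scaling, some Euclidean triangle with integer sides $\alpha,\beta,\gamma$ has $\sigma>0$ and $\delta/\sigma<\lambda$. Consider the hyperbolic and spherical triangles with sides $\alpha e,\beta e,\gamma e$. As $e\to0$, their bisector lengths divided by $e$ tend to the Euclidean ones. Fix $j$ so that they too have $\delta/\sigma<\lambda$ whenever $0<e\le2^{-j}$.

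Now take any classical model of $\mathsf K$. Choose a right isosceles triangle in it, halve the median to its hypotenuse $j$ times, and call the resulting segment $e$. By C5 there is a triangle with sides $\alpha e,\beta e,\gamma e$. Suppose this triangle satisfies $\delta\ge\lambda\sigma$. Lemma 6.2 reproduces the whole configuration, including the right triangle, in a real geometry.

The Euclidean plane is excluded by similarity. In the hyperbolic plane the median $M$ satisfies $\tanh M<\cos(\pi/4)$, so $M<1$. In a sufficiently small cap, $M<1$ as well. In both cases $e\le2^{-j}$, contrary to the choice of $j$.

Hence every classical model contains a counterexample to $\mathrm{Low}(\lambda)$. By Lemma 2.1, $\mathsf K$ proves the double negation of the existence of a counterexample, and so proves $\neg\mathrm{Low}(\lambda)$. For $\mathrm{Up}(\lambda)$ with $\lambda<2$, start instead from an integer triangle with $\delta/\sigma>\lambda$, which Lemma 5.1 also provides. ∎

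**Example 4.2.** In the Euclidean plane, let $|ab|=29$, $|cb|=27$ and $|ac|=36$. Then
$$|ay|^2=\tfrac{3649824}{4225}<29.3916^2,\qquad |cx|^2=\tfrac{37536}{49}>27.6774^2.$$
Thus $\delta<1.7142<\tfrac67\sigma$.

Although the inequalities are negative statements, they yield the positive form of the Steiner-Lehmus theorem. Markov's principle, the stability of $>$, is not needed.

**Corollary 4.3.** *$\mathsf K$ proves $\mathrm{Bis}\Rightarrow(ab>cb\Leftrightarrow ay>cx)$.*

*Proof.* Let $(s,s',t,t')$ be either $(ab,cb,ay,cx)$ or $(ay,cx,ab,cb)$. Assume $\mathrm{Bis}$ and $s>s'$. In every Hilbert plane,
$$t-t'\ge\tfrac12(s-s').\tag{1}$$
For the first choice, this is $\mathrm{Low}(1/2)$. For the second, $\mathrm{Low}(1/2)$ with $a$ and $c$ exchanged excludes $cb\ge ab$, and then $\mathrm{Up}(2)$ applies.

We now reason in $\mathsf K$. Take $g\#o$ by C3. Using (Ext), extend $go$ by $s,s',t,t'$ to points $u,u',v,v'$, respectively. Axioms U3–U5 give $u\#u'$ and $g\#u'$. Extend $gu'$ by $v'v$ to a point $z$. By (1), the stable statements
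$$v'v\ge uz,\qquad v'v\ge u'z,\qquad B(ov'v)$$
follow from our assumptions in every classical model. Lemma 2.1 makes them available in $\mathsf K$.

By C1, either $u\#z$ or $u'\#z$. In each case U1, U4 and U5 give $v'\#v$. Then U6 gives $ov>ov'$, and hence $t>t'$. ∎

By symmetry, $\mathrm{Bis}$ implies $ab\#cb\Leftrightarrow ay\#cx$. Negating both sides recovers Kellison's theorem.

The Steiner-Lehmus theorem can be read as comparing a triangle with its mirror image. The next theorem compares two arbitrary triangles.

**Theorem 4.4 (Three bisectors).** *$\mathsf K$ proves that if the three internal bisectors of one triangle differ from the corresponding bisectors of another by at most a segment $e$, then corresponding sides differ by at most $6\cdot e$. In particular, triangles with congruent corresponding bisectors are congruent. The statement is not provable with any rational constant below $52/21$ in place of $6$.*

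Here "$s$ and $t$ differ by at most $e$" means $s+e\ge t\land t+e\ge s$, which is stable.

*Proof.* By Lemmas 2.1, 6.1 and 6.2, it suffices to prove the bound in the real geometries. Let $p_i$ be the length of the tangent from the $i$th vertex to the incircle, so that the sides are $p_i+p_j$. Let $t_i$ be the bisector from that vertex. Lemma 5.3 gives
$$2p_i=\sum_{j\ne i}\bigl(H(p_j,t_i)-p_j\bigr),\tag{2}$$
where $H(u,t)$ is the hypotenuse of a right triangle with legs $u$ and $t$. The function $H$ is nondecreasing in each variable, and is $1$-Lipschitz in each by the triangle inequality.

Subtract the equations (2) for the two triangles and put $d_i=p_i-p_i'$. There are numbers $m_{ij}\in[0,1]$ with
$$\Bigl|2d_i+\sum_{j\ne i}m_{ij}d_j\Bigr|\le2e.$$
After renumbering, and exchanging the triangles if necessary, $d_1,d_2\ge0$. If $d_3\ge0$, then each $d_i\le e$. Otherwise $2d_1$ and $2d_2$ are at most $2e+|d_3|$, and
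$$2|d_3|\le2e+d_1+d_2\le4e+|d_3|.$$
So $|d_3|\le4e$ and $d_1,d_2\le3e$. In all cases $|d_i+d_j|\le6e$ for $i\neq j$.

For the last claim we use the hyperbolic plane, which is a classical model of $\mathsf K$. There $\cosh H(u,t)=\cosh u\cosh t$. Fix $p_3=\log\cosh\tau$ and let $p_1=p_2=p\to\infty$. Then $t_1=t_2$, and (2) gives
$$t_3\to\tau,\qquad 2p-2t_1\to F(\tau):=\log\frac{1+\operatorname{sech}^2\tau}{4}.$$
Compare two such triangles with parameters $\tau$ and $\tau-h$, choosing the second so that its $t_1$ is larger by $h$. In the limit, corresponding bisectors differ by $h$, while the bases $2p$ differ by $2h+F(\tau-h)-F(\tau)$. When $\tanh\tau=2/3$ we have $F'(\tau)=-10/21$. Letting $h\to0$ proves the claim. ∎

## 5 Essential Auxiliary Estimates

This section uses classical analysis in the real geometries.

### 5.1 The Euclidean Plane

**Lemma 5.1.** *Every Euclidean triangle with $\sigma>0$ satisfies $\delta/\sigma>\kappa$. The ratio takes values arbitrarily close to $\kappa$ and to $2$. The number $\kappa^2$ has degree three over $\mathbb Q$, and $\kappa<6/7$.*

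*Proof.* Scale so that $|ab|=1+z$, $|cb|=1-z$ and $|ac|=\beta$, where $0<2z<\beta<2$. Put
$$v=1+\beta,\qquad g=\beta^2+\beta+2,\qquad h=\frac{\beta+2}{2\beta},\qquad D=v^2-z^2.$$
The bisector formula gives
$$|ay|^2=\frac{\beta(\beta+2)(1+z)(\beta+2z)}{(v+z)^2},$$
and $|cx|^2$ is obtained by replacing $z$ with $-z$. Therefore
$$|ay|^2-|cx|^2=\frac{2z\beta(\beta+2)\bigl(vg-(3\beta+2)z^2\bigr)}{D^2}.$$
Since $\sqrt{(1\pm z)(1\pm2z/\beta)}\le1\pm hz$, we also have
$$|ay|+|cx|\le\frac{2\beta\sqrt{\beta+2}\,(v-hz^2)}{D}.$$
Expansion gives the identity
$$v^2\bigl(vg-(3\beta+2)z^2\bigr)-gD(v-hz^2)=hz^2\,(gD-4\beta^2v).$$
Its right side is positive, because $3g-4\beta v=(2-\beta)(3+\beta)>0$ and $D>v^2-\beta^2/4>3\beta$. Combining the last three displays,
$$\frac\delta\sigma\ \ge\ \frac{\sqrt{\beta+2}\,\bigl(vg-(3\beta+2)z^2\bigr)}{2D(v-hz^2)}\ >\ \frac{g\sqrt{\beta+2}}{2v^2}=R(\beta).$$
The same formulas show that $\delta/\sigma\to R(\beta)$ as $z\to0$.

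Next,
$$\frac{R'(\beta)}{R(\beta)}=\frac{\beta^3+4\beta^2+\beta-10}{2(\beta+1)(\beta+2)g}.$$
So the minimum $\kappa$ is attained at the unique positive root $\beta_0=1.28427\ldots$ of the numerator. This cubic has no rational root. Reducing $R(\beta)^2$ modulo it gives
$$\kappa^2=\frac{4\beta_0^2+33\beta_0-2}{64},$$
which therefore has degree three. Also $\kappa\le R(9/7)<6/7$.

Finally, take $|ac|=1$ and $|cb|=N$, and let $|ab|$ increase to $N+1$. Then $\sigma\to1$, $|cx|\to0$ and $|ay|\to2(N+1)/(N+2)$. The last quantity tends to $2$ as $N\to\infty$. ∎

### 5.2 Curved Planes

**Theorem 5.2.** *Let $\sigma>0$. In the Euclidean and hyperbolic planes, $\kappa<\delta/\sigma<2$. For a triangle of diameter $d$ in a cap, with $\varepsilon=\tan d\le1/2$, we have $\kappa-3\varepsilon^2<\delta/\sigma<2$.*

*Proof.* Let $k\in\{-1,0,1\}$ be the curvature. Use the Klein, Cartesian or gnomonic chart centered at the incenter $o$. In this chart geodesics are straight, and reflections in lines through $o$ are Euclidean reflections. Hence *the triangle appears as a Euclidean triangle with the same bisectors $ay$ and $cx$.* We compare the two metrics on this one figure.

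**The chart triangle.** Let $\alpha,\beta,\gamma$ be the Euclidean lengths of $bc,ca,ab$, and let $\rho$ be the Euclidean inradius. The Euclidean tangent lengths from $a$ and $c$ are
$$p=\tfrac12(\beta+\gamma-\alpha),\qquad r=\tfrac12(\alpha+\beta-\gamma).$$
Measure signed distances along $ba$ and $bc$ from the points of contact with the incircle, in the direction away from $b$. By the angle bisector theorem, $x$ and $y$ have coordinates
$$r\,\frac{\beta-\alpha}{\beta+\alpha}\qquad\text{and}\qquad p\,\frac{\beta-\gamma}{\beta+\gamma}.$$
Their difference is $\alpha\gamma(p-r)/\bigl((\beta+\alpha)(\beta+\gamma)\bigr)$. Let $\xi$ and $\eta$ be their respective absolute values.

Put
$$s(u)=\sqrt{\rho^2+u^2},\qquad \phi(u)=s'(u)=\frac{u}{s(u)},\qquad w(u)=\frac1{1+ks(u)^2},\qquad\theta=\sqrt{1+k\rho^2}.$$
The intrinsic length element is $ds/(1+ks^2)$ along a ray from $o$, and $\theta w(u)\,du$ along a side. Splitting both bisectors at $o$ gives
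$$\sigma=\theta\int_r^p w\,du,\qquad \delta=\int_r^p\phi w\,du+\int_\xi^\eta\phi w\,du.\tag{3}$$
In particular $p>r$. The coordinates of $x$ and $y$ now give
$$\xi<r,\qquad\eta<p,\qquad|\eta-\xi|\le\frac{\gamma}{\beta+\gamma}\,(p-r).\tag{4}$$

Define
$$P=\frac1{p-r}\int_r^p\phi\,du,\qquad Q=\frac1{p-r}\int_\xi^\eta\phi\,du.$$
Then $P+Q$ is the Euclidean ratio $\delta/\sigma$ of the chart triangle. Moreover $P=(p+r)/(s(p)+s(r))$, which is the Euclidean ratio $|ac|/(|ao|+|co|)$, and the angle $aoc$ is obtuse. With Lemma 5.1, this gives
$$P+Q>\kappa,\qquad P>1/\sqrt2.\tag{5}$$

**The upper bound.** The inequality $\phi<\theta$ is equivalent to $1+ks^2>0$, which holds throughout the chart. So the first term of $\delta$ in (3) is less than $\sigma$. It remains to show that $\int_\xi^\eta w\le\int_r^pw$ when $\eta>\xi$.

For $k\le0$ this follows from (4), since $w$ is nondecreasing. For $k=1$, the chart triangle lies within distance $\varepsilon$ of $o$, so $\beta,\gamma\le1$. Here $w$ is decreasing, and
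$$\frac{w(0)}{w(p)}\le1+\beta^2\le\frac{\beta+\gamma}{\gamma}.$$
Thus (4) gives $\int_\xi^\eta w\le(\eta-\xi)w(0)\le(p-r)w(p)\le\int_r^pw$.

**The spherical lower bound.** We have $1-\varepsilon^2\le w\le1$, $0\le\phi\le1$ and $\theta\le1+\varepsilon^2$. By (3)–(5),
$$\frac\delta\sigma>\frac{\kappa-2\varepsilon^2}{1+\varepsilon^2}>\kappa-3\varepsilon^2.$$

**The hyperbolic lower bound.** Let $k=-1$ and $\mu=\kappa\theta<\kappa$. Then
$$\delta-\kappa\sigma=I+J,\qquad I=\int_r^p(\phi-\mu)w\,du,\qquad J=\int_\xi^\eta\phi w\,du.$$
Both $\phi$ and $w$ are increasing, so Chebyshev's integral inequality gives
$$I\ge(P-\mu)\int_r^pw\,du.\tag{6}$$
We show that $I+J>0$ in three cases.

*Case 1: $Q\le0$.* Then $P>\mu$ by (5), so (6) gives $I\ge(P-\mu)(p-r)w(r)$. Since $\eta\le\xi<r$, we also have $J\ge Q(p-r)w(r)$. The sum is positive by (5).

*Case 2: $Q>0$ and $P\ge\mu$.* Then $J>0$, and $I\ge0$ by (6).

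*Case 3: $Q>0$ and $P<\mu$.* Define $u_*$ by $\phi(u_*)=\mu$. Then $s(u_*)^2=\rho^2/(1-\mu^2)$, and so
$$w(u_*)=\frac{1-\mu^2}{\theta^2(1-\kappa^2)}>0.$$
The functions $\phi-\mu$ and $w-w(u_*)$ have the same sign, so $I\ge w(u_*)(P-\mu)(p-r)$. Also $J\ge w(0)Q(p-r)$, where $w(0)=\theta^{-2}$. Therefore
$$\frac{\theta^2(I+J)}{p-r}\ \ge\ Q-\frac{(1-\mu^2)(\mu-P)}{1-\kappa^2}.\tag{7}$$
By (5), the function $t\mapsto(1-t^2)(t-P)$ has derivative at least $1+\sqrt2\,t-3t^2$ for $t\ge0$. This concave polynomial is positive at $0$, and also at $6/7$ because $42\sqrt2>59$. The function is therefore increasing on $[0,6/7]$. Since $\mu<\kappa<6/7$, the right side of (7) is at least $Q-(\kappa-P)$, which is positive by (5). ∎

### 5.3 An Identity for the Bisector

The Euclidean case of the next lemma underlies the fixed point argument of [7].

**Lemma 5.3.** *In a real geometry, let $q$ and $r$ be the intrinsic tangent lengths from $b$ and $c$ to the incircle, and let $t=|ay|$. Then*
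$$H(q,t)+H(r,t)=|ab|+|ac|.$$

*Proof.* Let $\alpha,\beta,\gamma$ now be the intrinsic lengths of $bc,ca,ab$. Put $l=(\beta+\gamma)/2$, $f=\alpha/2$ and $z=(\gamma-\beta)/2$. Then $q=f+z$, $r=f-z$ and $|z|<f<l$.

In the hyperboloid model, $y$ is proportional to $(\sinh\beta)\,b+(\sinh\gamma)\,c$. Hence $\cosh t=\sinh(2l)/N$, where
$$\begin{aligned}N^2&=\sinh^2\beta+\sinh^2\gamma+2\sinh\beta\sinh\gamma\cosh\alpha\\&=4\sinh^2l\,\cosh^2f\,\cosh^2z-4\cosh^2l\,\sinh^2f\,\sinh^2z.\end{aligned}$$
It follows that there is a real $\omega$ with
$$\cosh\omega=\frac{\cosh t\cosh f\cosh z}{\cosh l},\qquad\sinh\omega=\frac{\cosh t\sinh f\sinh z}{\sinh l}.$$
Since $\tanh\omega=\tanh f\tanh z/\tanh l$, we have $|\omega|<l$. The addition formula gives $\cosh(l\pm\omega)=\cosh t\cosh(f\pm z)$. Thus $H(q,t)=l+\omega$ and $H(r,t)=l-\omega$, as required.

In a cap, the same calculation applies with circular functions and a plus sign in the second line for $N^2$. The Euclidean identity is the limit for small hyperbolic triangles. ∎

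## 6 The Classical Models of the Axioms

A *Hilbert plane* is a model of Hilbert's plane axioms of incidence, order and congruence. Equivalently, it is a model of Tarski's axioms A1–A9, which omit the parallel and continuity axioms [2, 12].

**Lemma 6.1.** *Every classical model of $\mathsf K$ becomes a Hilbert plane when equivalent points are identified. The relations $B$, $\cong$, $\cong_a$ and $>$ have their usual meanings in that plane.*

*Proof.* By U2 and U4, $\cong$ is an equivalence relation whose classes are linearly ordered by $>$. By U1, the null segments lie in the least class. Axiom U3 gives $ab\cong ba$, and gives $ab\cong ac$ whenever $b\equiv c$. So $\equiv$ is an equivalence relation respected by $>$.

By U7, $\mathrm{Col}$ is symmetric, and by U8 it holds when two of its arguments are equivalent. Hence $z\equiv x$ implies $B(xzx)$. Axioms U12 and U7 then show that $\mathrm{Left}$ respects $\equiv$, and we may pass to the quotient.

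For $a\ne b$, call $\{x:\mathrm{Col}(xab)\}$ a line. By U13, either defining point may be replaced by any point of the line distinct from the other. So two distinct points lie on exactly one line. Axioms C3 and C5 give a noncollinear triple.

Among three distinct collinear points, the one opposite a longest segment is between the other two. By U6 that segment is strictly longest, so this point is unique. Segments can be extended by (Ext). The complement of a line is the union of its two sides. Each side is convex by U12, and a segment joining opposite sides meets the line by C2. This gives Pasch's axiom.

Thus Hilbert's incidence and order axioms hold, and with them Tarski's inner Pasch and lower dimension axioms. His three congruence axioms were verified above, and $B(aba)\Rightarrow a=b$ follows from the definition of $B$. Segment construction is (Ext); when $q=a$, extend from any other point. The two remaining axioms are U10 and U11.

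Finally, U6 shows that $>$ contains the usual order on lengths. Both orders are linear, so they coincide. The definition of $\cong_a$ is the usual one of [12]. ∎

We use the following consequence of **Pejas's classification** [11]. For every Hilbert plane there are an ordered field $F$ and $k\in F$ such that the plane is isomorphic to a subset of
$$\{u\in F^2:1+k|u|^2>0\}.$$
Betweenness is affine betweenness, and congruence is equality of the quantities
$$\Delta_k(u,v)=\frac{|u-v|^2+k\det(u,v)^2}{(1+k|u|^2)(1+k|v|^2)}.$$
If $k>0$, then $k|u|^2$ is smaller than every positive rational for every point $u$ of the plane.

**Lemma 6.2.** *An existential sentence in $B$, $\cong$ and $=$ that holds in some Hilbert plane holds in the real Euclidean plane, in the real hyperbolic plane, or in every spherical cap.*

*Proof.* Pass to the real closure of $F$ and rescale so that $k\in\{-1,0,1\}$. The witnesses satisfy a Boolean combination of polynomial conditions with integer coefficients, including $1+k|u|^2>0$. When $k=1$, we may add $|u|<\varepsilon$ for any positive rational $\varepsilon$.

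By Tarski's theorem that all real closed fields satisfy the same first-order sentences, these conditions have a real solution. Over $\mathbb R$, the quantity $\Delta_k$ is $\sinh^2d$, $d^2$ or $\sin^2d$, where $d$ is the intrinsic distance in the Klein, Cartesian or gnomonic chart. The solution is therefore the required configuration. ∎

The lemma applies to every configuration used in Section 4. In a Hilbert plane, noncollinearity, midpoints, right angles and angle congruence are all expressed by existential formulas. So are both strict and non-strict comparisons of sums, by laying one sum off along the other. In a real geometry, witnesses for these formulas imply the corresponding numerical relations.

## 7 Conclusion

Kellison's axioms decide every bound $\delta\ge\lambda\sigma$ or $\delta\le\lambda\sigma$ with positive rational $\lambda$, and the thresholds are $\kappa$ and $2$. The upper threshold is itself provable. The lower one is irrational, and is not even constructible with straightedge and compass. Every provable rational lower bound can therefore be improved, though never past $\kappa$.

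The restriction to bisectors is needed. Henderson's generalization, proved for weak geometries in [10], allows any two cevians that meet on the bisector from $b$. As their meeting point approaches $ac$, both lengths tend to $|ac|$ while $\sigma$ stays fixed. That generalization thus admits no positive lower constant.

We have not determined the best constant in Theorem 4.4, which lies between $52/21$ and $6$. We have also shown only that the derivations of our inequalities exist, and it remains to find short synthetic ones.
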